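# NEWTON PATHS AND HYPERPLANE ARRANGEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hauk and Jarre showed that the generalized Newton path of a strictly convex quadratic function plus $n$ plus-squared terms can be traced, in general position, in at most $2^n$ steps. We study the worst case as a function of $n$ and the number $m$ of variables. It is at most $\Phi(n,m)=\sum_{i\le m}\binom ni$, the largest number of cells in an arrangement of $n$ hyperplanes. We prove that this bound is attained for $m\le2$ and for $m\ge n-1$, and that it is attained up to a factor $1-o(1)$ for every fixed $m$ as $n\to\infty$. The $m$-th root of the bound is asymptotically exact whenever $n/m\to\infty$.

**Key words:** *generalized Newton path, piecewise quadratic function, hyperplane arrangement, parametric linear complementarity problem*

**Mathematics Subject Classification:** *90C20, 90C31, 90C33, 52C35*

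---

## 1 Introduction

The subject of this paper is the minimization of

$$f(y)=q(y)+\frac12\sum_{i=1}^n\big(x_i(y)^+\big)^2,\qquad x_i(y)=a_i^Ty-\gamma_i,\qquad y\in\mathbb R^m, \tag{1}$$

where $q$ is a quadratic function with a positive definite Hessian $H$. Algorithm 1 of Hauk and Jarre [5] moves in the Newton direction and recomputes this direction whenever some $x_i$ vanishes. The resulting polygon is the generalized Newton path. A method of the same kind was used by Katzenelson [7] for resistor networks.

Lemma 1 of [5] bounds the number of steps by $2^n$, provided that only one $x_i$ vanishes at each iterate. The longest path found in [5] has $n+n^2/4$ segments and lies in the plane, and the authors ask whether there is a polynomial bound.

Exponentially long paths are known for related problems. Murty [10] constructed linear complementarity problems of order $n$ that require $2^n$ pivots, and Fathi [3] did so with symmetric positive definite matrices. By Remark 1 below, Fathi's example already answers the question of [5] in the negative when $m\ge n$. Gärtner, Jaggi and Maria [4] gave an exponential lower bound for support vector machines, and Mairal and Yu [8] found the exact worst case for the Lasso in terms of the number of variables. In these examples the dimension grows linearly with $n$.

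We determine how the worst case depends on the dimension. The path visits no cell of the arrangement of hyperplanes $x_i=0$ twice, which gives an elementary upper bound. It is not clear that a Newton path can come close to this bound. Even in the plane, there are arrangements in which no path through distinct adjacent cells covers more than about two thirds of them; see [6]. Our main result is that, in every fixed dimension, suitable Newton paths do come close: the worst case is $(1+o(1))\,n^m/m!$ steps. We also show that it is exactly $1+n(n+1)/2$ for $m=2$ and exactly $2^n-1$ for $m=n-1$. We are not aware of earlier sharp bounds for $2\le m<n$.

Two of our ingredients are borrowed. Running through a smaller example forwards and backwards is the idea behind [10] and the deformed products of Amenta and Ziegler [1]. Compositions of sawtooth functions are used to count linear pieces of neural networks; see Montúfar et al. [9] and Serra et al. [11]. Transferred to (1), these ideas give about $(n/m)^m$ steps. This misses the number of cells by a factor exponential in $m$, because each term is tied to one level of the composition. In Section 4 the same terms act on different levels in different parts of the path, and this removes the loss.

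### Notation

We write $\alpha^+=\max\{\alpha,0\}$. The set of functions (1) with $H\succ0$ is denoted by $\mathcal F(n,m)$, and the $x_i$ are called the *forms* of $f$. Constant forms are allowed, so $\mathcal F(n,m)\subset\mathcal F(n+1,m)$.

A *cell* is a nonempty set obtained by prescribing a nonzero sign for each form. The number of cells is at most

$$\Phi(n,m):=\sum_{i=0}^m\binom ni,$$

see [2]. We use the standard estimates $\Phi(n,m)\le(n+m)^m/m!$ and, for $m\le n$, $\Phi(n,m)\le(en/m)^m$. Here $e$ is Euler's number.

## 2 The Number of Generalized Newton Steps

### 2.1 The Main Result

For $f\in\mathcal F(n,m)$ the gradient is a piecewise affine homeomorphism of $\mathbb R^m$. The Newton path starting at $y^0$ is the inverse image of the segment from $\nabla f(y^0)$ to $0$; see [5, Section 2.3].

**Definition 1** *A path of $f$ is a curve $y(t)=(\nabla f)^{-1}(v^0+tv)$, where $t$ ranges over a compact interval. We denote by $K(n,m)$ the largest number of cells met by a path of a function in $\mathcal F(n,m)$.*

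Every path becomes a Newton path when a suitable linear function is added to $f$. Under the general position assumption of [5], Algorithm 1 takes one step for each cell that it meets. Lemma 1 below shows that the maximum is attained in general position. Thus $K(n,m)$ is the worst-case number of steps.

**Theorem 1** *Let $n,m\ge1$. Then $K(n,m)\le\Phi(n,m)$, and the following statements hold.*

*(a) If $m\le2$ or $m\ge n-1$, then $K(n,m)=\Phi(n,m)$.*

*(b) For all $n$ and $m$,*
$$K(n,m)\ \ge\ \Big(1-\frac{m(m+11)}{2\lfloor n^{1/(m+1)}\rfloor}\Big)\frac{n^m}{m!}.$$

*(c) If $k:=n-m\ge1$, then $K(n,m)\ge\big(1-k\,2^{-\lfloor n/k\rfloor}\big)\,2^n$.*

*(d) For all $n$ and $m$ we have $K(n,m)\ge e^{-m}\Phi(n,m)$. For each $\epsilon\in(0,1)$ there is an $r_0$ such that $K(n,m)\ge(1-\epsilon)^m\,\Phi(n,m)$ whenever $n\ge r_0m$.*

By (a)–(c), the ratio $K(n,m)/\Phi(n,m)$ tends to one as $n\to\infty$, uniformly in the two ranges

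$$m\le\frac{\ln n}{3\ln\ln n}\qquad\text{and}\qquad m\ge n-\frac n{\log_2n}.$$

The upper bound is immediate from Definition 1. The case $m\ge n$ of (a) is essentially due to Fathi [3], although our proof does not use his example. Parts (a), (c) and the first statement of (d) are proved in Section 3, and the rest in Section 4.

### 2.2 Sign Changes

An affine function $\ell$ *changes sign $r$ times* along a path if there are $t_0<\dots<t_r$ for which the numbers $\ell(y(t_j))$ are nonzero and alternate in sign. Such statements are always meant as lower bounds. When we count sign changes of the forms, we take the sum over all forms. Counts on parameter intervals with disjoint interiors may be added.

If $F$ is differentiable and strongly convex with modulus $\mu$, then every point $z$ satisfies

$$\|z-\operatorname{argmin}F\|\le\|\nabla F(z)\|/\mu. \tag{2}$$

For functions with a common modulus, pointwise convergence of the gradients therefore implies convergence of the minimizers. Sign changes are certified by finitely many strict inequalities, so they survive all sufficiently small perturbations of this kind. We use this fact repeatedly.

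**Lemma 1** *The largest number of sign changes of the forms along a path of a function in $\mathcal F(n,m)$ is $K(n,m)-1$. Moreover, there are a function in $\mathcal F(n,m)$ and a nonempty open set of starting points such that, from almost every point of this set, Algorithm 1 takes $K(n,m)$ steps and exactly one form vanishes at each intermediate iterate.*

**Proof.** Distinct cells differ in at least one sign. A path through $K(n,m)$ cells therefore has $K(n,m)-1$ sign changes.

Conversely, consider a path with $V$ sign changes. We may assume that its gradient segment is $[v^0,0]$. After a small perturbation of $f$, the sets $x_i=0$ are distinct hyperplanes, none of which contains the minimizer. The $V$ sign changes persist for all $v^0$ in an open set.

The gradient maps the hyperplanes onto a finite union $S_1$ of polyhedra of dimension at most $m-1$, with $0\notin S_1$. It maps their pairwise intersections onto a finite union $S_2$ of polyhedra of dimension at most $m-2$. For almost every $v^0$, the segment $[v^0,0]$ misses $S_2$ and meets $S_1$ in finitely many points, none of them an end point.

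Each sign change requires one of these points, and no point serves two sign changes. The path is thus cut into at least $V+1$ arcs, each contained in a cell. Since $\nabla f$ is affine on a cell, the image of a cell is convex, and so different arcs lie in different cells. Hence $V+1\le K(n,m)$. Taking $V=K(n,m)-1$ proves the second statement. $\square$

### 2.3 Negative Weights and Axial Paths

The identity $-(x^+)^2=((-x)^+)^2-x^2$ allows us to use terms with negative weights. If all $w_i\ne0$, then

$$q+\frac12\sum_{i=1}^nw_i(x_i^+)^2\in\mathcal F(n,m)\qquad\text{provided that}\qquad H+\sum_{w_i<0}w_ia_ia_i^T\succ0. \tag{3}$$

The forms of this function are nonzero multiples of the $x_i$, so they have the same sign changes.

Next, write $y=(\tau,u)\in\mathbb R\times\mathbb R^{m-1}$ and set

$$u(\tau):=\operatorname{argmin}_uf(\tau,u),\qquad t(\tau):=\partial_\tau f(\tau,u(\tau)).$$

Then $\nabla f(\tau,u(\tau))=(t(\tau),0)$. The function $t(\tau)$ is continuous, and it is strictly increasing because $\nabla f$ is strictly monotone. Every compact piece of the curve $(\tau,u(\tau))$ is therefore a path. We call this curve the *axial path* of $f$.

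Any nonconstant path can be made axial, over any prescribed $\tau$-interval, by an affine change of variables and the addition of a linear function. Adding $M\tau^2$ to $f$ leaves the axial path unchanged. When we construct a function for the sake of its axial path, it thus suffices to check (3) on the $uu$-block. A term $M\tau^2$ with large $M$ is then understood.

**Remark 1** Eliminating $u$ from $\nabla_uf=0$ gives $x=p^0+\tau p-Gx^+$ for the vector $x$ of forms, where $G$ is positive semidefinite of rank at most $m-1$. With $z=x^+$ and $w=(-x)^+$, this is the parametric linear complementarity problem

$$w=(I+G)z-p^0-\tau p,\qquad w,z\ge0,\qquad w^Tz=0.$$

Every such problem arises in this way: for $G=LL^T$, take $2f=\tau^2+\|u\|^2+\|(p^0+\tau p+Lu)^+\|^2$. Hence $K(n,m)$ is also the largest number of supports of strictly complementary solutions of such a problem. Any symmetric positive definite matrix is a multiple of some $I+G$ with $\operatorname{rank}G\le n-1$, so the example in [3] corresponds to $m=n$.

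## 3 Recursive Constructions

### 3.1 An Example in the Plane

Let $m=2$ and $x_0:=u$. For $k=0,1,\dots$ we construct $f\in\mathcal F(k,2)$ and $T>0$ with the following two properties.

1. For $0\le j\le k$, the function $x_j$ changes sign $k+1-j$ times along the axial path over $[0,T]$.
2. None of the lines $x_j=0$, $0\le j\le k$, is parallel to the $u$-axis. The end point $(T,u(T))$ lies strictly above all of them or strictly below all of them.

For $k=0$ take $2f=\tau^2+(u-\tau+1)^2$ and $T=2$.

Suppose that $f$ and $T$ are given for some $k$. After a reflection of $u$, we may assume that the end point lies above the lines. For $c,\beta>0$ put

$$x_{k+1}:=\tau-T-\beta u,\qquad f_\beta:=f-\frac c{2\beta}\,(x_{k+1}^+)^2.$$

The $uu$-entry of the matrix in (3) is $H_{uu}-c\beta$, which exceeds $H_{uu}/2$ for small $\beta$. The axial path of $f_\beta$ is given by

$$\partial_uf(\tau,u)=-c\,(\tau-T-\beta u)^+.$$

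As $\beta\to0$, it converges pointwise to the solution of $\partial_uf(\tau,u)=-c(\tau-T)^+$. This limit agrees with the old path for $\tau\le T$. Its value at $\tau=T+1$ tends to $-\infty$ as $c\to\infty$. Fix $c$ so large that this point lies below all old lines, and then take $\beta$ small.

Each of $x_0,\dots,x_k$ keeps its sign changes on $[0,T]$ and gains one on $[T,T+1]$. The new form is negative at $\tau=0$ and positive at $\tau=T+1$. The latter means that the new end point also lies below the new line. Both properties thus hold for $f_\beta$ and $T+1$. We record what is needed later.

**Lemma 2** *For each $k\ge0$ there is a path of a function in $\mathcal F(k,2)$ along which the forms change sign $k(k+1)/2$ times and a further affine function changes sign $k+1$ times.*

### 3.2 Substituting One Path into Another

**Lemma 3** *Suppose that, along a path of $f\in\mathcal F(n,m)$, the forms change sign $V$ times and an affine function $\ell$ changes sign $r$ times. Then, for all $\tilde n\ge0$ and $\tilde m\ge1$,*

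$$K(n+\tilde n,\ m+\tilde m-1)-1\ \ge\ V+r\,\big(K(\tilde n,\tilde m)-1\big).$$

**Proof.** Choose $\tilde f\in\mathcal F(\tilde n,\tilde m)$ whose axial path $(\tau,\tilde u(\tau))$ has $K(\tilde n,\tilde m)-1$ sign changes over $[-1,1]$. The function $h(\tau):=\min_u\tilde f(\tau,u)$ is convex and differentiable.

Let the given path be $\nabla f(y(t))=v^0+tv$, and let $t_0<\dots<t_r$ certify the sign changes of $\ell$. Scale $\ell$ so that $|\ell(y(t_j))|>1$ for all $j$. For $\epsilon>0$, the function

$$F(y,u):=f(y)+\epsilon\tilde f(\ell(y),u)$$

belongs to $\mathcal F(n+\tilde n,m+\tilde m-1)$. On its path $\nabla F=(v^0+tv,0)$ we have $u=\tilde u(\ell(y))$, and $y$ minimizes

$$f(y)+\epsilon h(\ell(y))-(v^0+tv)^Ty.$$

By (2), this minimizer tends to $y(t)$ as $\epsilon\to0$. For small $\epsilon$ the $V$ old sign changes persist, and $\ell$ passes across $[-1,1]$ on each interval $[t_{j-1},t_j]$. On each of these $r$ intervals, the point $(\ell(y),u)$ visits the certifying points on the path of $\tilde f$ in their original or in reverse order. Lemma 1 now gives the claim. $\square$

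Clearly $K(n,1)=n+1$. Lemmas 2 and 3 with $k=n-1$ and $\tilde n=\tilde m=1$ yield

$$K(n,2)\ge1+\binom n2+n=\Phi(n,2).$$

Since $k(k+1)/2\ge k$, the same lemmas yield $K(\tilde n+k,\tilde m+1)\ge(k+1)K(\tilde n,\tilde m)$. Hence, for all integers $n_j\ge0$,

$$K(n_1+\dots+n_m,\ m)\ \ge\ \prod_{j=1}^m(n_j+1). \tag{4}$$

This is the analogue of the count for neural networks in [11, Theorem 7]. For $m\ge n$ it gives $K(n,m)=2^n$. For $m\le n$ it gives

$$K(n,m)\ge(\lfloor n/m\rfloor+1)^m\ge e^{-m}\Phi(n,m).$$

We have proved the first statement of Theorem 1(d), and part (a) except for $m=n-1$.

### 3.3 Saving One Variable

By Section 3.2, adding $i$ terms and $i$ variables multiplies the number of steps by at least $2^i$. One of these variables can be saved at little cost.

**Lemma 4** *For $n\ge0$, $m\ge1$ and $i\ge1$,*
$$K(n+i,\ m+i-1)\ \ge\ (2^i-1)\,K(n,m)+1.$$

**Proof.** Let $N:=K(n,m)$. We show by induction on $i\ge0$ that there are $f\in\mathcal F(n+i,m+i)$, $T>0$ and $d\in\mathbb R^{m+i-1}$ with the following properties.

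(A) The forms change sign $2^iN-1$ times along the axial path over $[0,T]$.

(B) The forms change sign $(2^i-1)N$ times along the curve $(T,u_s)$, $0\le s\le1$, defined by $\nabla_uf(T,u_s)=sd$.

The curve $u_s$ is a path of $f(T,\cdot)\in\mathcal F(n+i,m+i-1)$, so (B) proves the lemma. For $i=0$ we take a longest path and $d=0$.

Let $f,T,d$ be given for some $i$. After adding a multiple of $\tau$ to $f$, we have $t(0)=0$. We fix three constants.

- Choose $\eta\in(0,T)$ so that the sign changes in (A) already occur over $[0,T-\eta]$.
- Choose $\alpha>0$ with $\alpha\,t(T-\eta)<\eta$.
- For $c>0$ define $\hat u_s$ by $\nabla_uf(T+s/c,\hat u_s)=sd$. By (2), $\hat u_s\to u_s$ as $c\to\infty$. Choose $c$ so that the sign changes in (B) also occur along the curve $(T+s/c,\hat u_s)$.

With a new variable $\rho$, with $y=(\tau,u)$, and with a small $\beta>0$, define

$$x_*:=\tau-T+\alpha\rho-\beta d^Tu,\qquad F(\rho,y):=f(y)-\rho\tau+\frac c{2\beta}(x_*^+)^2.$$

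We use $T/\alpha-\rho\in[0,T/\alpha]$ as the first coordinate for $F$. The $yy$-block of the Hessian of its quadratic part is $H\succ0$, as required in Section 2.3. The axial path of $F$ consists of the minimizers of $F(\rho,\cdot)$ and ends at $\rho=0$. Note that

$$\nabla_yF(\rho,y)=\nabla f(y)-(\rho,0)+\frac c\beta\,x_*^+\,(1,-\beta d). \tag{5}$$

*Property (A) for $F$.* Let $0\le\tau\le T-\eta$. First take $\rho=t(\tau)$. At $y=(\tau,u(\tau))$ we have

$$x_*\le-\eta+\alpha\,t(T-\eta)+O(\beta)<0.$$

By (5), this point minimizes $F(\rho,\cdot)$. The old path is therefore traversed once for $\rho\in[0,t(T-\eta)]$.

Now take $\rho=(T-\tau)/\alpha$. Then $\rho\ge\eta/\alpha>t(T-\eta)$, so $\lambda:=\rho-t(\tau)$ is positive. At the point

$$y_\beta:=\big(\tau+\beta d^Tu(\tau)+\beta\lambda/c,\ u(\tau)\big)$$

we have $x_*=\beta\lambda/c$, and (5) gives $\nabla_yF(\rho,y_\beta)\to0$ as $\beta\to0$. By (2), the minimizer of $F(\rho,\cdot)$ tends to $(\tau,u(\tau))$. The first component of (5) shows that $cx_*^+/\beta\to\lambda$ at the minimizer, so $x_*>0$ there for small $\beta$.

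Thus the old sign changes occur a second time for $\rho\in[\eta/\alpha,T/\alpha]$, and $x_*$ changes sign once. The total is $2(2^iN-1)+1=2^{i+1}N-1$.

*Property (B) for $F$.* The axial path of the function $F(0,\cdot)$ is given by

$$\nabla_uf(\tau,u)=c\,(\tau-T-\beta d^Tu)^+\,d.$$

As $\beta\to0$, it converges pointwise to the old axial path on $[0,T]$, and to the curve $(T+s/c,\hat u_s)$ on $[T,T+1/c]$. For small $\beta$, the form $x_*$ is negative at $\tau=0$ and positive at $\tau=T+1/c$. The number of sign changes over $[0,T+1/c]$ is therefore at least

$$(2^iN-1)+(2^i-1)N+1=(2^{i+1}-1)N.$$

This path starts at $(0,u(0))$, where $\nabla_yF(0,\cdot)$ vanishes. Its gradient segment is thus of the form $[0,d']$, and (B) holds with the vector $d'$. $\square$

Starting from $K(1,1)=2$, Lemma 4 gives $K(n,n-1)\ge2^n-1=\Phi(n,n-1)$. This completes the proof of Theorem 1(a).

For part (c), we may assume $\lfloor n/k\rfloor\ge2$, since otherwise $k\ge2$ and the bound is not positive. Write $n=n_1+\dots+n_k$ with all $n_j\ge\lfloor n/k\rfloor$. Start from $K(n_1,n_1-1)=2^{n_1}-1$ and apply Lemma 4 with $i=n_2,\dots,n_k$. We obtain

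$$K(n,n-k)\ \ge\ \prod_{j=1}^k(2^{n_j}-1)\ \ge\ 2^n\big(1-k\,2^{-\lfloor n/k\rfloor}\big).$$

## 4 A Path Through Almost All Cells

We take $g$ hyperplanes in general position and replace each by a thin bundle of $s$ parallel copies. Each of the $\binom gm$ vertices becomes a small grid with about $s^m$ cells. For large $g$ and $s$, these grids account for almost all of $\Phi(gs,m)$.

The path has to reach every grid, and it needs a different Hessian at each of them in order to wind through it. Both requirements can be met with auxiliary terms whose number does not depend on $s$.

### 4.1 Prescribing Points and Hessians

**Lemma 5** *Let $v,p_1,\dots,p_N\in\mathbb R^m$ satisfy $v^Tp_1<\dots<v^Tp_N$, and let $Q_1,\dots,Q_N\succ0$. There is an $f_0\in\mathcal F(2mN,m)$ that is quadratic near each $p_r$ and satisfies*

$$\nabla f_0(p_r)\in\mathbb Rv,\qquad\nabla^2f_0(p_r)=\mu_rQ_r+\kappa_rvv^T\quad\text{with }\mu_r,\kappa_r>0.$$

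**Proof.** We start with $\frac12\|y\|^2$ and add $2m$ terms for each of $r=1,\dots,N$ in turn. None of their forms will vanish at any of the given points. The function at hand before step $r$ is thus quadratic near $p_r$. Let $h$ be its gradient and $G$ its Hessian at $p_r$.

Choose $\mu_r>0$ with $\mu_rQ_r-G\succ0$. There are a basis $d_1,\dots,d_m$ and numbers $\beta_1,\dots,\beta_m$ with

$$2\sum_ld_ld_l^T=\mu_rQ_r-G,\qquad2\sum_l\beta_ld_l=-h.$$

Choose $\theta<v^Tp_r$, with $\theta>v^Tp_{r-1}$ if $r>1$. We add the terms with the forms

$$R\,(v^Ty-\theta)\pm\big(d_l^T(y-p_r)+\beta_l\big),\qquad1\le l\le m.$$

For large $R$ these forms are negative at $p_1,\dots,p_{r-1}$ and positive at $p_r,\dots,p_N$. Nothing changes near the earlier points. Near $p_r$ the new terms add up to

$$mR^2(v^Ty-\theta)^2+\sum_l\big(d_l^T(y-p_r)+\beta_l\big)^2.$$

The gradient at $p_r$ becomes a multiple of $v$, and the Hessian becomes $\mu_rQ_r+2mR^2vv^T$. $\square$

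### 4.2 Thin Bundles of Hyperplanes

Fix integers $g\ge m\ge2$ and $s\ge4$. Choose affine functions $\ell_1,\dots,\ell_g$ on $\mathbb R^m$ such that any $m$ of their gradients are linearly independent and no $m+1$ of the functions have a common zero. For $B=\{j_1<\dots<j_m\}\subset\{1,\dots,g\}$, let $p_B$ be the common zero of $\ell_{j_1},\dots,\ell_{j_m}$. These points are distinct.

Choose $v$ such that the numbers $v^Tp_B$ are distinct and such that, for every $B$, all coefficients in

$$v=\sum_{l=1}^m\omega_l\nabla\ell_{j_l}$$

are nonzero. This excludes only finitely many hyperplanes. For each $B$ we introduce the affine coordinates

$$\sigma_l:=\omega_l\ell_{j_l}+\dots+\omega_m\ell_{j_m}\qquad(1\le l\le m)$$

and put $\sigma_{m+1}:=0$. These coordinates vanish at $p_B$ and satisfy

$$\nabla\sigma_1=v,\qquad\omega_l\ell_{j_l}=\sigma_l-\sigma_{l+1}. \tag{6}$$

Apply Lemma 5 to the points $p_B$, with $Q_B$ the Hessian of $\frac12\sum_l\sigma_l^2$. We obtain $f_0\in\mathcal F\big(2m\binom gm,m\big)$ such that, on an open neighborhood $U_B$ of $p_B$,

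$$f_0=\text{const}+t_B\sigma_1+\frac{\kappa_B}2\sigma_1^2+\frac{\mu_B}2\sum_{l=1}^m\sigma_l^2. \tag{7}$$

We shrink $U_B$ so that every $\ell_j$ with $j\notin B$ is bounded away from zero on it.

The path $y_0(t):=(\nabla f_0)^{-1}(tv)$ passes through $p_B$ at $t=t_B$. Choose disjoint compact intervals $I_B$, with $t_B$ in the interior of $I_B$, such that $y_0(I_B)\subset U_B$. By (6) and (7),

$$\omega_1\ell_{j_1}(y_0(t))=\frac{t-t_B}{\mu_B+\kappa_B}\qquad(t\in I_B). \tag{8}$$

All data introduced so far remain fixed, and the constants in the $O$-terms below may depend on them.

*The bundles.* Let $Z$ be the continuous piecewise linear function with breakpoints $0,1,\dots,s-1$ that vanishes outside $(0,s-1)$ and satisfies $Z(r)=(-1)^r$ for $1\le r\le s-2$. Then $|Z|\le1$, and $Z(x)=\sum_{r=0}^{s-1}w_r(x-r)^+$ with all $w_r\ne0$. For $\epsilon>0$ put $\delta_j:=\epsilon^{2j}$ and

$$f:=f_0+\frac\epsilon2\sum_{j=1}^g\sum_{r=0}^{s-1}w_r\big((\ell_j-r\delta_j)^+\big)^2.$$

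The $s$ functions $\ell_j-r\delta_j$ make up *bundle $j$*. By (3), $f\in\mathcal F\big(gs+2m\binom gm,m\big)$ for small $\epsilon$. Its gradient is

$$\nabla f=\nabla f_0+\sum_{j=1}^g\epsilon\,\delta_j\,Z(\ell_j/\delta_j)\,\nabla\ell_j. \tag{9}$$

Let $y(t):=(\nabla f)^{-1}(tv)$. From (2) and (9) we get $\|y(t)-y_0(t)\|=O(\epsilon^3)$, uniformly in $t$. For small $\epsilon$ and $t\in I_B$, the point $y(t)$ therefore lies in $U_B$, and the summands of (9) with $j\notin B$ vanish there.

*The path near a vertex.* Fix $B$. For $t\in I_B$ write

$$\xi_l:=\ell_{j_l}(y(t)),\qquad\psi_l:=\frac{\epsilon\,\delta_{j_l}}{\omega_l}\,Z(\xi_l/\delta_{j_l}).$$

By (6), (7) and (9), the equation $\nabla f=tv$ reads

$$(t_B+\kappa_B\sigma_1)\nabla\sigma_1+\mu_B\sum_l\sigma_l\nabla\sigma_l+\sum_l\psi_l\,(\nabla\sigma_l-\nabla\sigma_{l+1})=t\,\nabla\sigma_1.$$

Comparing coefficients gives $\mu_B\sigma_l=\psi_{l-1}-\psi_l$ for $2\le l\le m$. Hence $\mu_B\omega_l\xi_l$ equals $\psi_{l-1}-2\psi_l+\psi_{l+1}$ for $2\le l<m$, and it equals $\psi_{m-1}-\psi_m$ for $l=m$. In both cases,

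$$\mu_B\,\omega_l\,\xi_l=\psi_{l-1}+O(\epsilon\,\delta_{j_l})\qquad(2\le l\le m). \tag{10}$$

This relation is the reason for our choice of $Q_B$. The position of the path in bundle $j_l$ is governed by bundle $j_{l-1}$, while the much larger quantities $\psi_1,\dots,\psi_{l-2}$ cancel exactly.

*Counting.* An *$l$-sweep* is a closed subinterval of $I_B$ at whose two ends $\xi_l$ lies strictly on opposite sides of the interval $[0,(s-1)\delta_{j_l}]$. We claim that, for small $\epsilon$, there are $(s-3)^{l-1}$ $l$-sweeps with disjoint interiors.

By (8), the interval $I_B$ itself is a $1$-sweep. Now let $l\ge2$ and consider an $(l-1)$-sweep. By continuity, it contains a monotone sequence of parameters $t_1,\dots,t_{s-2}$ with $\xi_{l-1}(t_r)=r\delta_{j_{l-1}}$. At $t_r$, relation (10) becomes

$$\mu_B\,\omega_l\,\frac{\xi_l(t_r)}{\delta_{j_l}}=\frac{(-1)^r}{\omega_{l-1}}\cdot\frac{\epsilon\,\delta_{j_{l-1}}}{\delta_{j_l}}+O(\epsilon).$$

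Since $j_{l-1}<j_l$, we have $\epsilon\delta_{j_{l-1}}/\delta_{j_l}\ge1/\epsilon$. For small $\epsilon$, the numbers $\xi_l(t_r)$ thus alternate in sign and exceed $s\delta_{j_l}$ in absolute value. The $s-3$ intervals between consecutive $t_r$ are $l$-sweeps, which proves the claim.

Every form of bundle $j_m$ changes sign on every $m$-sweep. One value of $\epsilon$ serves all of the finitely many sets $B$, and $\binom{j-1}{m-1}$ of these sets have largest element $j$. We have shown the following.

**Proposition 1** *Let $g\ge m\ge2$ and $s\ge4$. There is a function in $\mathcal F\big(gs+2m\binom gm,\,m\big)$ with a path along which each of the $s$ forms of bundle $j$ changes sign*

$$\binom{j-1}{m-1}(s-3)^{m-1}$$

*times, for $1\le j\le g$. In particular, the forms change sign $\binom gm\,s\,(s-3)^{m-1}$ times.*

### 4.3 The Choice of the Parameters

**Proof of Theorem 1(b).** Let $g:=\lfloor n^{1/(m+1)}\rfloor$. We may assume that $m\ge2$ and that the asserted bound is positive, so that $g>m(m+11)/2$. The number of auxiliary terms is

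$$2m\binom gm\le2g^m\le\frac{2n}g.$$

With $s:=\lfloor(n-2n/g)/g\rfloor$, the total number of terms is at most $n$. Since $g^2\le n$,

$$g(s-3)\ \ge\ n-\frac{2n}g-4g\ \ge\ n\Big(1-\frac6g\Big)>0. \tag{11}$$

In particular $s\ge4$. Proposition 1 and Lemma 1 give

$$K(n,m)\ \ge\ \binom gm(s-3)^m\ \ge\ \Big(1-\frac{m(m-1)}{2g}\Big)\Big(1-\frac6g\Big)^m\frac{n^m}{m!}\ \ge\ \Big(1-\frac{m(m+11)}{2g}\Big)\frac{n^m}{m!}.\qquad\square$$

**Proof of the second statement of Theorem 1(d).** Let $\theta:=(1-\epsilon/2)e$. By Stirling's formula there is an integer $d\ge1$ with $d^d/d!>\theta^d$.

Apply Proposition 1 in dimension $d+1$ with at most $\nu$ terms, choosing $g$ and $s$ as in the preceding proof. By (11), a single form of bundle $g$ changes sign

$$\binom{g-1}d(s-3)^d\ \ge\ (1-o(1))\,\frac{\nu^d}{d!}\qquad(\nu\to\infty)$$

times. Hence, for every large integer $r$, some function in $\mathcal F(rd,d+1)$ has a path along which an affine function changes sign at least $(\theta r)^d$ times.

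Let $r:=\lfloor n/m\rfloor$ be that large, and write $m=kd+m'$ with $1\le m'\le d$. By (4), $K(rm',m')-1\ge r^{m'}$. Applying Lemma 3 $k$ times, we obtain

$$K(n,m)\ \ge\ K(rm,m)\ \ge\ r^{m'}(\theta r)^{kd}\ \ge\ e^{-d}(\theta r)^m.$$

Since $\Phi(n,m)\le(e(r+1))^m$, it follows that

$$\Big(\frac{K(n,m)}{\Phi(n,m)}\Big)^{1/m}\ \ge\ \Big(1-\frac\epsilon2\Big)\,e^{-d/m}\,\frac r{r+1}.$$

The right-hand side is at least $1-\epsilon$ once $m$ and $r$ exceed bounds depending only on $\epsilon$. For the finitely many remaining values of $m$, the statement follows from part (b) after increasing $r_0$. $\square$

### 4.4 An Open Problem

We do not know whether $K(n,m)=\Phi(n,m)$ for $3\le m\le n-2$. In the first open case, Lemma 4 gives $22\le K(5,3)\le26$. When $m/n$ tends to a constant strictly between zero and one, our upper and lower bounds still differ by an exponential factor.

## 5 Concluding Remark

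The bound $2^n$ of [5] can be replaced by $\Phi(n,m)$, and in fixed dimension not even the leading constant of this bound can be lowered. By Remark 1, the same holds for parametric linear complementarity problems whose matrix is the identity plus a positive semidefinite matrix of rank at most $r$. For fixed $r$ they pass through $(1+o(1))\,n^{r+1}/(r+1)!$ supports in the worst case, and through exactly $1+n(n+1)/2$ for $r=1$.

These results concern the tracing of the path for $H\succ0$ and arbitrary real data. They make no statement about the variant with exact line search that is used in the experiments of [5], or about the complexity of linear programming.
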